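\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\bp}{\beta_{POS}}
\newcommand{\bn}{\beta_{NEG}}

\title{Recovering from Any Amount of Bias:\\ How Much Data Does Equal Opportunity Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum and Stangl showed that Empirical Risk Minimization (ERM) under the Equal Opportunity constraint can recover the Bayes Optimal classifier when the training data of one group is filtered and mislabeled. Their theorem, like its extensions by Sharma and Deshpande, needs infinitely many samples, special structure in the true labels, and inequalities that limit the bias.

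We remove these requirements by letting the unbiased group alone set the common true positive rate. Whenever the best classifier is unique and satisfies Equal Opportunity, this rule recovers it, for every distribution, hypothesis class and group size, and every amount of bias. We bound the rule's excess error on finite samples. Although the rule is not told the bias or the noise level, the bound is minimax optimal up to logarithmic factors under Massart noise, including its dependence on the bias. We also determine when the original constrained ERM succeeds, and find that without a gap in the label probabilities it succeeds only when plain ERM does.
\end{abstract}

\section{Introduction}
The records used to train classifiers for hiring, lending and admissions often describe one demographic group less faithfully than another. Qualified members of a disadvantaged group may be missing from the data, or may be recorded as unqualified. A classifier that fits such records well can be both unfair and inaccurate.

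Blum and Stangl \cite{BS} showed that a fairness constraint can repair both defects. In their model, Group $A$ is recorded faithfully and Group $B$, an $r$ fraction of the population, is not. Positives and negatives of Group $B$ are kept with probabilities $\bp$ and $\bn$, and each kept positive is relabeled negative with probability $\nu$. True labels are those of a classifier $h^*$, flipped with a uniform probability $\eta<1/2$, and $h^*$ accepts the same fraction of each group. Their main theorem says that ERM subject to Equal Opportunity \cite{HPS} recovers $h^*$ from infinitely many samples if
\begin{equation}\label{eq:BS}
\begin{aligned}
(1-r)(1-2\eta)+r\big((1-\eta)\bp(1-2\nu)-\eta\bn\big)&>0,\\
(1-r)(1-2\eta)+r\big((1-\eta)\bn-\eta\bp(1-2\nu)\big)&>0.
\end{aligned}
\end{equation}
These inequalities are tight for that algorithm. In this paper we ask whether they are a limit of Equal Opportunity itself, whether the label model is needed, and how many samples recovery takes.

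\subsection{Summary of Results}
Our main result concerns \textbf{Anchored Equal Opportunity}: fit Group $A$ first, and then run ERM on Group $B$ subject to matching the true positive rate found on Group $A$. If the most accurate classifier in the hypothesis class is unique and satisfies Equal Opportunity, then \emph{this rule recovers it for all $r$, $\bp$, $\bn$ and $\nu$} (Theorem \ref{thm:main}). We assume neither a label model nor equal base rates.

The same theorem gives a finite sample guarantee, in which the main cost of the bias is the factor
\begin{equation}\label{eq:kappa}
\kappa=\frac{(\bn+\nu\bp)(\bp+\bn)}{(1-\nu)\,\bp\,\bn^2}.
\end{equation}
For example, suppose the class has VC dimension $d$, the labels have Massart noise with margin $\gamma$, and the base rate of Group $A$ is at least a constant. Then excess true error $\epsilon$ is reached from
\[
m_A=\tilde O\Big(\frac{d}{\gamma^2\epsilon}+\frac1{\epsilon^2}\Big),\qquad
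m_B=\tilde O\Big(\frac{\kappa d}{\gamma\epsilon}+\frac{1}{(1-\nu)\bp\,\epsilon^2}\Big)
\]
draws from the two groups, counted before filtering. For small $\epsilon$, \emph{every learner needs all four terms}, up to logarithmic factors (Theorem \ref{thm:lower}). If the best classifier violates Equal Opportunity by at most $\xi$, the excess error grows by $O(\xi)$, which is also unavoidable.

Finally, we characterize when the original constrained ERM succeeds, for general distributions and any number of groups (Theorem \ref{thm:exact}). This shows that the algorithm has to be changed to obtain our guarantee. We also give conditions under which the learner need not know which group is unbiased (Theorem \ref{thm:unknown}).

\subsection{Related Work}
The strongest extensions of \cite{BS} that we know are due to Sharma and Deshpande \cite{SD}. They prove that \eqref{eq:BS} suffices under Massart noise with equal base rates, and that it is necessary under uniform noise. For other distributions they obtain recovery outside a rejection region, or under a robustness assumption on the best classifier in the class. These results all restrict the bias parameters and concern the infinite sample limit. Maity et al.\ \cite{MMYS} give a geometric criterion for recovery under risk parity constraints, for shifts that preserve the risk on each subpopulation. Jiang and Nachum \cite{JN} correct a different model of label bias by re-weighting. Diana and Tolbert \cite{DT} prove sample bounds for under-representation, using an additional unbiased sample from the affected groups.

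The second step of our rule is a Neyman--Pearson problem. Its solution is known to be unaffected by one-sided label noise \cite{BLS} and by class-dependent filtering \cite{XZWT}; see Scott \cite{Scott} for a general account. Lemma \ref{lem:slice} is a form of this fact. The infinite sample part of our theorem follows quickly once Group $A$ is used to supply the level of the test, and our main work is in the finite sample bounds. Balanced error is similarly unaffected \cite{MROW}. Its minimizer is $h^*$ under uniform noise, but is not the Bayes Optimal classifier in general.

Minimax rates under Massart noise are due to Massart and N\'ed\'elec \cite{MN}, and were extended to one-sided label noise of known rate by Coudray et al.\ \cite{CKMP}. Reeve and Kab\'an \cite{RK} show in a nonparametric setting that unknown noise rates can add a term to the minimax rate. Our proofs borrow the corrected loss of Natarajan et al.\ \cite{NDRT}, confidence sets of the kind used by Dasgupta, Hsu and Monteleoni \cite{DHM}, and the method of moment matching (see, e.g., \cite{WY}).

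\section{Model}
We keep the bias model of \cite{BS} and generalize its model of true labels. The usual measurability conventions are in force throughout.

\subsection{True Label Generation}
Group $g\in\{A,B\}$ has an arbitrary distribution $P_g$ on $\mathcal X\times\{0,1\}$, with base rate $q_g=P_g(y=1)>0$ and $f_g(x)=P_g(y=1\mid x)$. We learn one classifier per group from a class $\HH$ that contains the all-negative classifier $h^0$. A \emph{mixture} is a finite convex combination $h$ of members of $\HH$, and it accepts $x$ with probability $h(x)$.

Write $\err_g(h)$ for the true error and $T_g(h)=\E_g[h(x)\mid y=1]$ for the true positive rate. Let $h_g^*$ minimize $\err_g$ over $\HH$, and put
\[
\tau_g=T_g(h_g^*),\qquad \EE_g(h)=\err_g(h)-\err_g(h_g^*).
\]
Uniqueness of a minimizer is always meant up to null sets. To state rates we use a standard kind of noise condition.

\begin{defn}
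Group $g$ has \textbf{noise level} $(\gamma,\zeta)\in(0,1]\times[0,1]$ if every $h\in\HH$ satisfies
\[
\dis_g(h):=P_g\big(h(x)\ne h_g^*(x)\big)\le \EE_g(h)/\gamma+\zeta .
\]
\end{defn}
Every distribution has noise level $(1,1)$. If $h_g^*$ is Bayes Optimal, then $\EE_g(h)=\E_g\big[|2f_g-1|\,|h-h_g^*|\big]$, so any $\gamma$ is allowed with $\zeta=P_g(|2f_g-1|<\gamma)$. In particular, \emph{Massart noise with margin $\gamma$}, meaning $|2f_g-1|\ge\gamma$ almost surely, gives noise level $(\gamma,0)$. The model of \cite{BS} has margin $1-2\eta$, with $q_A=q_B$ and $\tau_A=\tau_B$.

\subsection{Biased Training Data}
We draw $m_g\ge1$ independent examples from Group $g$. Those from Group $A$ are recorded correctly. For Group $B$, fix $\bp,\bn\in(0,1]$ and $\nu\in[0,1)$, and abbreviate
\[
a=\bp(1-\nu),\qquad b=\bn,\qquad c=\bp\nu,\qquad\text{so that}\qquad \kappa=\frac{(b+c)(a+b+c)}{ab^2}.
\]
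A true positive is recorded as positive with probability $a$ and as negative with probability $c$. A true negative is recorded as negative with probability $b$. In all other cases the example is discarded. We write $\tilde y$ for the recorded label. An unbiased group has $(a,b,c)=(1,1,0)$ and $\kappa=2$.

The \emph{biased error} $\widetilde{\err}_g(h)$ is the probability that a draw from Group $g$ is kept and the prediction of $h$ differs from $\tilde y$.

\subsection{Fairness Interventions}
A pair $(h_A,h_B)$ satisfies \textbf{Equal Opportunity} \cite{HPS} if its two true positive rates agree. The intervention of \cite{BS}, which we call \textbf{EO-ERM}, minimizes $(1-r)\widetilde{\err}_A(h_A)+r\,\widetilde{\err}_B(h_B)$ subject to Equal Opportunity on the biased data. We impose the same constraint in two stages.

\begin{defn}[\textbf{Anchored Equal Opportunity}, infinite samples]\label{def:pop}
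Choose $\hat h_A\in\HH$ of least error on Group $A$, and call $t=T_A(\hat h_A)$ the \emph{anchor}. Among mixtures whose true positive rate on the biased Group $B$ data equals $t$, choose $\hat h_B$ of least biased error.
\end{defn}

On a finite sample we replace the anchor by a lower confidence bound. Let $\HH$ have VC dimension $d<\infty$, and fix $\delta\in(0,1)$ and a tolerance $\xi\ge0$. Let $n_g$ be the number of recorded positives in Group $g$, and let $\hat T_g(h)$ be the average of $h$ over them. Put
\[
\Lambda=\ln\frac{70}{\delta},\qquad
\alpha_g=\frac{4\big(d\ln(2m_g+1)+\Lambda\big)}{m_g},\qquad
s_g=\min\Big\{1,\sqrt{\frac{\Lambda}{2n_g}}\Big\},\qquad s=s_A+s_B+\xi .
\]
If $n_g=0$ we set $\hat T_g\equiv0$ and $s_g=1$. On the Group $A$ sample, let $\widehat{\err}(h)$ be the error rate of $h$, and let $\widehat{\dis}(h,h')$ be the fraction of points where $h$ and $h'$ differ.

\begin{defn}[\textbf{Anchored Equal Opportunity}, finite samples]\label{def:sample}\mbox{}
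\begin{enumerate}
\item Let $\hat h_A$ minimize $\widehat{\err}$ over $\HH$, and let
\[
V=\Big\{h\in\HH:\ \widehat{\err}(h)-\widehat{\err}(\hat h_A)\le 2\sqrt{\alpha_A\,\widehat{\dis}(h,\hat h_A)}+4\alpha_A\Big\}.
\]
\item Set $t=\max\{0,\ \min_{h\in V}\hat T_A(h)-s\}$.
\item Among mixtures with $\hat T_B(h)=t$, let $\hat h_B$ have the least error on the recorded Group $B$ sample. If there is no such mixture, let $\hat h_B=h^0$.
\end{enumerate}
\end{defn}
The rule does not use $r$, $m_B$, the base rates, the noise levels or the bias parameters.

\section{Recovery Behavior Across Bias Models}
Among classifiers with a given true positive rate, biased error and true error induce the same ranking. The bias can therefore mislead EO-ERM only about \emph{which} rate to use. EO-ERM lets both groups influence that choice, which explains why small $r$ helps in \cite{BS}. Anchoring leaves the choice to Group $A$. We illustrate the difference here and give proofs in Sections \ref{sec:main} and \ref{sec:multi}.

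\subsection{Under-Representation Bias}
Let $\bp=\beta<1$, $\bn=1$ and $\nu=0$. In both groups let $x$ be uniform on $[0,1]$ with $f_g(x)=x$, and let $\HH$ consist of thresholds. The best threshold is $1/2$. Equal Opportunity forces a common threshold, and minimizing the biased error puts it at $1/(2-r(1-\beta))$. So EO-ERM misses $h^*$ however slight the bias and however small Group $B$. The anchor is $t=3/4$, which gives threshold $1/2$ in both groups. Here $\kappa=1+1/\beta$.

\subsection{Labeling Bias}
Let $\bp=\bn=1$ and $\nu>0$. On the same distribution EO-ERM chooses the threshold $\min\{1,1/(2-2r\nu)\}$, while the anchored rule again chooses $1/2$. Here $\kappa=2(1+\nu)/(1-\nu)$.

\subsection{Under-Representation Bias and Labeling Bias}
Anchoring also helps under uniform noise. For $\eta=1/4$, $r=1/2$, $\bp=3/4$, $\bn=1/2$ and $\nu=9/10$, the first expression in \eqref{eq:BS} equals $-3/80$ and EO-ERM rejects everyone. The anchored rule returns $h^*$.

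The two biases do compound in their demand for data. If $\bp=1$ and $\nu=0$, then $\kappa=1+1/\bn$. If instead $\nu=1/2$, then $\kappa$ is of order $1/\bn^2$, because the few true negatives are hidden among mislabeled positives. Our lower bound shows that no learner avoids this cost.

\section{Main Results}\label{sec:main}

\begin{thm}\label{thm:main}
Let $P_A$, $P_B$, $r\in(0,1)$, $\bp,\bn\in(0,1]$ and $\nu\in[0,1)$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose $\tau_A=\tau_B$ and $h_A^*$ is unique. Then the rule of Definition \ref{def:pop} returns $h_A^*$ and a classifier with $\EE_B(\hat h_B)=0$. If $h_B^*$ is also unique, it returns $h^*=(h_A^*,h_B^*)$.
\item[(ii)] Suppose $|\tau_A-\tau_B|\le\xi$, and let Group $g$ have noise level $(\gamma_g,\zeta_g)$. With probability at least $1-\delta$, the rule of Definition \ref{def:sample} satisfies $\EE_A(\hat h_A)\le C(\alpha_A/\gamma_A+\sqrt{\alpha_A\zeta_A})$ and
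\begin{multline*}
\EE_B(\hat h_B)\le C\bigg[\frac{\kappa\alpha_B}{\gamma_B}+\sqrt{\kappa\alpha_B\zeta_B}
+\frac{q_B}{q_A}\Big(\frac{\alpha_A}{\gamma_A^2}+\zeta_A\Big)\\
+q_B\Big(\sqrt{\frac{\Lambda}{q_Am_A}}+\sqrt{\frac{\Lambda}{a\,q_Bm_B}}+\xi\Big)\bigg],
\end{multline*}
where $C$ is an absolute constant.
\end{enumerate}
\end{thm}

In the model of \cite{BS}, part (i) gives recovery from every bias for all $r<1$ and $\eta<1/2$. In their terminology this is Strong-Recovery$(1,1/2)$, the largest possible range, whereas they obtain $(1/4,1/3)$ and $(1/3,1/4)$.

Since the rule does not know the noise levels, we may choose them to optimize part (ii). For instance, suppose $\xi=0$, $h_A^*$ is Bayes Optimal and $P_A(f_A=1/2)=0$. Letting $\gamma_A\to0$ slowly and taking $(\gamma_B,\zeta_B)=(1,1)$ shows that both excess errors tend to zero.

Randomization is not essential. Step 3 is a linear program over the labelings of the sample, with two equality constraints, so it has a solution mixing at most two members of $\HH$. Both have nonnegative excess error, so the one with larger weight has excess error at most $2\EE_B(\hat h_B)$.

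The next theorem shows that part (ii) is tight. Fix $\HH$ of VC dimension $d\ge8$, bias parameters $(\bp,\bn,\nu)$, margins $\gamma_A\in(0,1/3]$ and $\gamma_B\in[0,1/3]$, and $\xi\ge0$. Let $\mathcal I$ be the family of instances in which:
\begin{itemize}
\item Group $g$ has Massart noise with margin $\gamma_g$ and a Bayes Optimal classifier in $\HH$;
\item $q_A\ge1/2$ and $|\tau_A-\tau_B|\le\xi$;
\item the flip rate is $\nu$, and the retention rates lie in $[\bp/2,\bp]$ and $[\bn/2,\bn]$.
\end{itemize}
Taking $\gamma_B=0$ leaves the noise in Group $B$ unrestricted. Define
\[
\Psi=\min\Big\{\frac{\kappa d}{\gamma_Bm_B},\sqrt{\frac{\kappa d}{m_B}}\Big\}+\frac1{\sqrt{a\,m_B}}+\frac1{\sqrt{m_A}}+\xi,
\qquad \Phi=\frac{d}{\gamma_A^2m_A}.
\]

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that, for all $m_A,m_B\ge1$, every learner has
\[
\E\,\EE_B(\hat h_B)\ \ge\ c_0\Big(\min\{1,\Psi\}+\frac{\min\{1,\Phi\}}{\ln^6d}\Big)
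\]
on some instance in $\mathcal I$. The learner may be randomized, may know $\mathcal I$, and may output classifiers outside $\HH$. On every instance in $\mathcal I$, Anchored Equal Opportunity with $\delta=1/(m_A+m_B)$ has
\[
\E\,\EE_B(\hat h_B)\ \le\ C_0\ln(m_A+m_B)\,\min\{1,\Psi+\Phi\}.
\]
\end{thm}

Table \ref{tab} compares these guarantees with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.7cm}|p{4cm}|p{3cm}|p{3cm}|}
\hline
Intervention & True labels & Condition on $r$ and the bias & Samples\\ \hline
EO-ERM \cite{BS} & Uniform noise, equal base rates & \eqref{eq:BS} & Infinite\\ \hline
EO-ERM \cite{SD} & Massart noise or robust $h^*$, equal base rates & \eqref{eq:BS} or other inequalities & Infinite\\ \hline
EO-ERM\newline (Theorem \ref{thm:exact}) & Any, $h^*$ Bayes Optimal & \eqref{eq:exact}, which is necessary & Infinite\\ \hline
Anchored\newline (Theorem \ref{thm:main}) & Any & None & Finite, near-optimal on $\mathcal I$\\ \hline
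\end{tabular}
\caption{Guarantees for recovering a unique optimum $h^*$ that satisfies Equal Opportunity.}\label{tab}
\end{table}

\subsection{Proof of Main Theorem}
We first show that fixing the true positive rate neutralizes the bias, which gives part (i). For part (ii) we show that Step 3 implicitly minimizes an unbiased estimate of the true error, and that the anchor falls just below the empirical rate of $h_B^*$.

\begin{lem}\label{lem:slice}
For every $h:\mathcal X\to[0,1]$, the true positive rate of $h$ on the biased Group $B$ data is $T_B(h)$, and
\[
\widetilde{\err}_B(h)=b\,\err_B(h)+(b+c-a)\,q_BT_B(h)+(a-b)\,q_B .
\]
\end{lem}
\begin{proof}
The recorded positives are true positives, each retained with probability $a$ independently of $x$. This gives the first claim. Let $F_B(h)=\E_B[(1-y)h(x)]$. Then
\begin{equation}\label{eq:biased}
\widetilde{\err}_B(h)=a\,q_B(1-T_B(h))+c\,q_BT_B(h)+b\,F_B(h).
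\end{equation}
Now substitute $F_B(h)=\err_B(h)-q_B(1-T_B(h))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The anchor is $\tau_A=\tau_B$, so $h_B^*$ is feasible. By Lemma \ref{lem:slice}, on the feasible set the biased error is $b\,\EE_B(h)$ plus a constant. The minimizers are thus the feasible mixtures with $\EE_B(h)=0$. If $h_B^*$ is unique, every component of such a mixture equals $h_B^*$ almost surely.
\end{proof}

For part (ii), regard the outcome of one draw as either a pair $(x,\tilde y)$ or the symbol ``discarded''. Let $\mu_g$ be its law, and $\hat\mu_g$ the empirical law of the $m_g$ draws. For $h\in\HH$ and $i,j\in\{0,1\}$, let $S_{ij}(h)$ be the event that the draw is kept, $h(x)=i\ne h_g^*(x)$, and $\tilde y=j$.

\begin{lem}\label{lem:event}
With probability at least $1-\delta$, the following hold for both groups.
\begin{enumerate}
\item[(a)] For every $S=S_{ij}(h)$, $\ |\hat\mu_g(S)-\mu_g(S)|\le\sqrt{\alpha_g\min\{\mu_g(S),\hat\mu_g(S)\}}+\alpha_g$.
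\item[(b)] $|\hat T_g(h_g^*)-\tau_g|\le s_g$.
\item[(c)] If $\E n_g\ge8\Lambda$, then $n_g\ge\E n_g/2$.
\end{enumerate}
\end{lem}
\begin{proof}
We use the relative deviation bounds of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. For $m$ independent draws and a family of events with growth function $\Pi$, except with probability $8\Pi(2m)e^{-m\alpha/4}$, every event in the family satisfies both $\mu-\hat\mu\le\sqrt{\alpha\mu}$ and $\hat\mu-\mu\le\sqrt{\alpha\hat\mu}$.

These inequalities give $\sqrt{\max\{\mu,\hat\mu\}}\le\sqrt{\min\{\mu,\hat\mu\}}+\sqrt\alpha$, and hence (a). By Sauer's lemma our family has $\Pi(2m)\le4(2m+1)^d$, so (a) fails with probability at most $32e^{-\Lambda}$ per group.

Given $n_g$, the recorded positives are independent draws from $P_g(\cdot\mid y=1)$. So (b) fails with probability at most $2e^{-\Lambda}$ by Hoeffding's inequality. By the Chernoff bound, (c) fails with probability at most $e^{-\Lambda}$. The total over both groups is $70e^{-\Lambda}=\delta$.
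\end{proof}

Assume from now on that (a)--(c) hold. Give each draw from Group $B$ the weight
\[
W=\frac1b\ \text{ if }\tilde y=0,\qquad W=-\frac{b+c}{ab}\ \text{ if }\tilde y=1,\qquad W=0\ \text{ if discarded},
\]
and define
\[
\hat\EE_B(h)=\frac1{m_B}\sum_{l=1}^{m_B}W_l\,\big(h(x_l)-h_B^*(x_l)\big).
\]
These weights depend on the unknown bias and appear only in the analysis. Define $\hat\EE_A$ in the same way with $(a,b,c)=(1,1,0)$, so that $\hat\EE_A(h)=\widehat{\err}(h)-\widehat{\err}(h_A^*)$. Put $\kappa_A=2$ and $\kappa_B=\kappa$.

\begin{lem}\label{lem:debias}
Let $\rho_g=4\kappa_g\alpha_g/\gamma_g+2\sqrt{\kappa_g\alpha_g\zeta_g}$. Every mixture $h$ satisfies
\[
|\hat\EE_g(h)-\EE_g(h)|\le\tfrac12\EE_g(h)+\rho_g .
\]
\end{lem}
\begin{proof}
We drop the subscript $g$. We have $\E[W\mid x,y=0]=1$ and $\E[W\mid x,y=1]=c/b-(b+c)/b=-1$. Since $\err(h)=q+\E[(1-2y)h(x)]$, it follows that $\E[W(h-h^*)]=\EE(h)$. Next,
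\[
\E[W^2\mid x,y=0]+\E[W^2\mid x,y=1]=\frac1b+\frac c{b^2}+\frac{(b+c)^2}{ab^2}=\kappa,
\]
so $\E[W^2\mid x]\le\kappa$. Let $w_j$ be the value of $|W|$ when $\tilde y=j$. Then $w_0+w_1=(a+b+c)/(ab)\le\kappa$.

For $h\in\HH$, the function $W(h-h^*)$ is a constant $\pm w_j$ on each of the four events $S_{ij}(h)$ and vanishes elsewhere. By (a) and Cauchy--Schwarz,
\[
|\hat\EE(h)-\EE(h)|\le\sum_{i,j}w_j\Big(\sqrt{\alpha\,\mu(S_{ij}(h))}+\alpha\Big)\le2\sqrt{\kappa\alpha\,\dis(h)}+2\kappa\alpha .
\]
The noise condition bounds the first term on the right by
\[
2\sqrt{\kappa\alpha\,\EE(h)/\gamma}+2\sqrt{\kappa\alpha\zeta}\ \le\ \tfrac12\EE(h)+2\kappa\alpha/\gamma+2\sqrt{\kappa\alpha\zeta}.
\]
As $\gamma\le1$, this proves the claim on $\HH$. It extends to mixtures because $\EE$ and $\hat\EE$ are affine in $h$.
\end{proof}

We now locate the anchor. It matters that the anchor errs downward: lowering the true positive rate by $\Delta$ need cost only $q_B\Delta$, while raising it slightly may require accepting every negative.

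\begin{lem}\label{lem:anchor}
Let $T=\hat T_B(h_B^*)$. Then $t\le T$, and if $n_A\ge1$,
\[
T-t\le2s+\frac{m_A}{n_A}\Big(\frac{142\,\alpha_A}{\gamma_A^2}+4\zeta_A\Big).
\]
\end{lem}
\begin{proof}
Write $\alpha,\gamma,\zeta$ for the Group $A$ quantities. Summing (a) over the four events gives, for all $h\in\HH$,
\begin{align}
|\hat\EE_A(h)-\EE_A(h)|&\le2\sqrt{\alpha\,\widehat{\dis}(h,h_A^*)}+4\alpha,\label{eq:A1}\\
\widehat{\dis}(h,h_A^*)&\le2\,\dis_A(h)+5\alpha,\label{eq:A2}
\end{align}
where \eqref{eq:A2} uses $\sqrt{\alpha\mu}\le\mu+\alpha/4$. Applying \eqref{eq:A1} to $\hat h_A$ and using $\EE_A(\hat h_A)\ge0$ shows that $h_A^*\in V$. By (b) and $|\tau_A-\tau_B|\le\xi$, we have $|\hat T_A(h_A^*)-T|\le s$. Hence $t\le\max\{0,\hat T_A(h_A^*)-s\}\le T$.

Let $D=\max_{h\in V}\widehat{\dis}(h,h_A^*)$, and let $h$ attain the maximum. Since $\hat h_A\in V$, we have $\widehat{\dis}(h,\hat h_A)\le2D$, and so
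\[
\hat\EE_A(h)\le\widehat{\err}(h)-\widehat{\err}(\hat h_A)\le2\sqrt{2\alpha D}+4\alpha .
\]
By \eqref{eq:A1}, $\EE_A(h)\le5\sqrt{\alpha D}+8\alpha$. Then \eqref{eq:A2} and the noise condition give
\[
D\le\frac{10\sqrt{\alpha D}+16\alpha}{\gamma}+2\zeta+5\alpha\le\frac D2+\frac{71\alpha}{\gamma^2}+2\zeta .
\]
Thus $D\le142\alpha/\gamma^2+4\zeta$. Each member of $V$ differs from $h_A^*$ on at most $m_AD$ sample points. Therefore
$t\ge\hat T_A(h_A^*)-m_AD/n_A-s\ge T-2s-m_AD/n_A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Since $\hat\EE_A(\hat h_A)\le0$, Lemma \ref{lem:debias} gives $\EE_A(\hat h_A)\le2\rho_A$, which is the first claim.

Let $\lambda=t/T\in[0,1]$, with $\lambda=1$ if $T=0$, and let $h'=\lambda h_B^*+(1-\lambda)h^0$. Then $\hat T_B(h')=t$, so $h'$ is feasible in Step 3. For a feasible $h$, let $Z(h)$ be the sum of $h$ over the recorded negatives of Group $B$. The expected number of training mistakes of $h$ is $Z(h)+n_B(1-t)$, while
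\[
\sum_lW_l\,h(x_l)=\frac{Z(h)}b-\frac{b+c}{ab}\,n_Bt .
\]
So Step 3 minimizes $\hat\EE_B$ over the feasible set, whatever the bias parameters are. Using Lemma \ref{lem:debias} twice,
\begin{equation}\label{eq:compare}
\EE_B(\hat h_B)\le2\hat\EE_B(\hat h_B)+2\rho_B\le2\hat\EE_B(h')+2\rho_B\le3\EE_B(h')+4\rho_B .
\end{equation}

It remains to bound $\EE_B(h')=(1-\lambda)\EE_B(h^0)$. Since $\err_B(h^0)=q_B$ and $\err_B(h_B^*)\ge q_B(1-\tau_B)$, we have $\EE_B(h^0)\le q_B\tau_B$. By (b), $(1-\lambda)\tau_B\le T-t+s_B$. Hence
\[
\EE_B(h')\le q_B\min\{1,\ T-t+s_B\}.
\]
Note that $\E n_A=q_Am_A$ and $\E n_B=a\,q_Bm_B$. If $\E n_g<8\Lambda$ for some $g$, then $\EE_B(h')\le q_B\le q_B\sqrt{8\Lambda/\E n_g}$. Otherwise (c) gives $s_g\le\sqrt{\Lambda/\E n_g}$ for both groups and $m_A/n_A\le2/q_A$, so Lemma \ref{lem:anchor} yields
\[
\EE_B(h')\le3q_B\Big(\sqrt{\frac{\Lambda}{q_Am_A}}+\sqrt{\frac{\Lambda}{a\,q_Bm_B}}+\xi\Big)+\frac{2q_B}{q_A}\Big(\frac{142\,\alpha_A}{\gamma_A^2}+4\zeta_A\Big).
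\]
In either case \eqref{eq:compare} completes the proof.
\end{proof}

\subsection{Verification that the Rate Is Optimal}
We now prove Theorem \ref{thm:lower}. Within $\mathcal I$, the actual value of $\kappa$ is at most $8$ times the nominal one, and the actual value of $a$ is at least half the nominal one. The upper bound follows from Theorem \ref{thm:main}(ii), using the better of the noise levels $(1,1)$ and, when $\gamma_B>0$, $(\gamma_B,0)$. Here we also use $\EE_B\le1$ and $\delta\le\Psi$.

For the lower bound we treat the five terms of $\Psi+\Phi$ separately. This suffices, since the largest of five lower bounds is at least their average. Let $\mathcal R$ be the worst expected excess error on Group $B$, over $\mathcal I$, of a fixed learner.

We use two standard facts about testing. First, for laws on a finite set let $\chi(\mu,\mu')=\sum(\mu-\mu')^2/(\mu+\mu')$. This is at least $\sum(\sqrt\mu-\sqrt{\mu'})^2$, so the laws of $m$ independent draws are within total variation distance $\sqrt{m\chi}$.

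Second, suppose the training data has laws within total variation distance $1/2$ in two worlds, each of which may be a random instance. Suppose nonnegative losses satisfy $\ell_0(h)+\ell_1(h)\ge\ell$ for all $h$. Integrating against the minimum of the two laws gives
\begin{equation}\label{eq:lecam}
\tfrac12\big(\E_0\,\ell_0(\hat h_B)+\E_1\,\ell_1(\hat h_B)\big)\ge\ell/4 .
\end{equation}

All our distributions are supported on a set of $d$ points shattered by $\HH$, so $\HH$ contains their Bayes Optimal classifiers. The \emph{masses} of a point $x$ are the pair $(P(x,y=1),P(x,y=0))$. For $\tau\in[1/2,1]$, let $A(\tau)$ be the distribution on two points with masses $(\tau/2,0)$ and $((1-\tau)/2,1/2)$. It has base rate $1/2$, margin at least $1/3$, and $\tau_A=\tau$.

The first lemma is the cost of learning Group $B$ even when the bias is known.

\begin{lem}\label{lem:cube}
Let $J=\lfloor(d-1)/2\rfloor\ge d/4$ and $\omega_0=\sqrt{\kappa J/(2m_B)}$. Then
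$\mathcal R\ge\frac1{16}\min\{1,\ \omega_0,\ \omega_0^2/(3\gamma_B)\}$.
\end{lem}
\begin{proof}
Use the nominal bias parameters, and put
\[
\omega=\max\{3\gamma_B,\min\{1,\omega_0\}\},\quad w=\frac{\min\{1,\omega_0^2/\omega^2\}}{8J},\quad
u=\frac{\omega b}{a+b+c},\quad v=\frac{\omega(a+c)}{a+b+c}.
\]
Group $B$ has $J$ pairs of points. In each pair, one point chosen by an independent fair coin has masses $w(1+u,1-v)$, and the other has masses $w(1-u,1+v)$. The remaining mass $1-4Jw\ge1/2$ lies on one more point, which is always positive.

Since $u+v=\omega\le1$, the margin is at least $\omega/3\ge\gamma_B$. The rate $\tau_B$ is at least $1/2$ and does not depend on the coins, so we give Group $A$ the fixed distribution $A(\tau_B)$.

Because $bv-cu=au$, the recorded masses in a pair are $w(a\pm au,\ b+c\mp au)$. Reversing one coin therefore changes the law of a draw by
\[
\chi=4w(au)^2\Big(\frac1a+\frac1{b+c}\Big)=\frac{4w\omega^2}{\kappa}\le\frac1{4m_B}.
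\]
For any classifier, the excess errors on that pair under the two values of the coin sum to $2w\omega$. Apply \eqref{eq:lecam} to each pair with the other coins fixed, and then average over those coins and sum over the pairs. This gives $\mathcal R\ge Jw\omega/2=\frac1{16}\min\{\omega,\omega_0^2/\omega\}$. The cases $\omega=1$, $\omega=\omega_0$ and $\omega=3\gamma_B$ give the claim.
\end{proof}

The other terms come from two versions of Group $B$ that produce the same data. Suppose $\Delta>0$, $z\ge0$, $z+\Delta\le1/8$ and $7/8\le t+\Delta\le1$. On three points define
\[
Q^+=(t,\ \Delta,\ 1-t-\Delta),\qquad Q^-=(z,\ \Delta,\ 1-z-\Delta).
\]
\begin{itemize}
\item $B_0(t,\Delta,z)$ has masses $(Q^+/3,\ 2Q^-/3)$ and bias parameters $(\bp,\bn/2,\nu)$.
\item $B_1(t,\Delta,z)$ has masses $(2Q^+/3,\ Q^-/3)$ and bias parameters $(\bp/2,\bn,\nu)$.
\end{itemize}
Both have recorded masses $\big(aQ^+/3,\ (bQ^-+cQ^+)/3\big)$. The ratio $Q^+/Q^-$ is at least $4$ on the first point, equal to $1$ on the second, and at most $1/4$ on the third. So both versions have margin at least $1/3$, and $B_\sigma$ has $\tau_B=t+\sigma\Delta$.

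Accepting the middle point costs $\Delta/3$ in $B_0$, and rejecting it costs $\Delta/3$ in $B_1$. Thus \eqref{eq:lecam} gives $\mathcal R\ge\Delta/12$ whenever two worlds in $\mathcal I$, built from a $B_0$ and a $B_1$ with the same $\Delta$, have data within total variation distance $1/2$.

\begin{lem}\label{lem:two}
$\mathcal R\ge\frac1{96}\min\{1,\epsilon\}$ for each $\epsilon\in\{\xi,\ 1/\sqrt{m_A},\ 1/\sqrt{a\,m_B}\}$.
\end{lem}
\begin{proof}
For the first value we may assume $\xi>0$. Let $\Delta=\min\{\xi,1/8\}$, and let world $\sigma$ consist of $A(7/8)$ and $B_\sigma(7/8,\Delta,0)$. The data has the same law in both worlds.

For the second, let $\Delta=1/(8\sqrt{m_A})$, and let world $\sigma$ consist of $A(7/8+\sigma\Delta)$ and $B_\sigma(7/8,\Delta,0)$. Then $\tau_A=\tau_B$ in both worlds. Only the Group $A$ data differs, with
\[
\chi=\frac{\Delta^2}2\Big(\frac1{7/4+\Delta}+\frac1{1/4-\Delta}\Big)\le5\Delta^2\le\frac1{4m_A}.
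\]

For the third we may assume $\kappa\le m_B$, since otherwise Lemma \ref{lem:cube} gives $\mathcal R\ge1/16$. Let $\Delta=1/(8\sqrt{a\,m_B})$ and $z=c\Delta/b$. Since $\kappa\ge(b+c)^2/(ab^2)$, we have $z+\Delta\le\frac18\sqrt{\kappa/m_B}\le\frac18$. Both worlds use $A(7/8)$. World $0$ uses $B_0(7/8,\Delta,0)$ and world $1$ uses $B_1(7/8-\Delta,\Delta,z)$, so $\tau_A=\tau_B$ in both. By the choice of $z$ the recorded negative masses agree, as does the probability of being discarded. The recorded positives give
\[
\chi=\frac{a\Delta^2}3\Big(\frac1{7/4-\Delta}+\frac1{1/4-\Delta}\Big)\le3a\Delta^2\le\frac1{4m_B}.\qedhere
\]
\end{proof}

The last lemma is the cost of learning the true positive rate of $h_A^*$. We match moments using a random rotation. This keeps $\tau_A$ exactly constant within each world, so Group $B$ can satisfy Equal Opportunity without revealing anything about Group $A$.

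\begin{lem}\label{lem:rot}
Let $N=\lceil\log_2d\rceil$. Then $\mathcal R\ge\min\{1,\Phi\}/(1200N^6)$.
\end{lem}
\begin{proof}
Write $\gamma=\gamma_A$ and $J=\lfloor(d-1)/N\rfloor\ge d/(4N)$. Put
\[
R=1-2\gamma+\tfrac52\gamma N^2,\qquad\theta=\frac{5\gamma N^2}{2R},\qquad
w=\min\Big\{\frac1{16JN^3},\ \frac1{25\gamma^2N^5m_A}\Big\},
\]
\[
K(\phi)=R(1-\theta\cos\phi)=1-2\gamma+5\gamma N^2\sin^2(\phi/2).
\]
Since $N\ge3$ and $\gamma\le1/3$, we have $R\ge1$ and $1+R\le2N^2$.

\emph{The two worlds.} Group $A$ has $J$ blocks of $N$ points. In world $\sigma\in\{0,1\}$, each block independently receives a phase $\psi$ uniform on $\{(2k+1-\sigma)\pi/N:0\le k<N\}$. Point $j\in\{0,\dots,N-1\}$ of the block has masses $\big(w,\ wK(\psi+2\pi j/N)\big)$. For every phase the block has total masses $(wN,wNR)$. The blocks together weigh $JwN(1+R)\le1/8$, and the remaining mass lies on one more point, which is always positive.

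At angle $0$ we have $K=1-2\gamma$, so such a point is positive with margin at least $\gamma$. Every other angle that occurs lies in $[\pi/N,2\pi-\pi/N]$ modulo $2\pi$. There $\sin(\phi/2)\ge1/N$ and $K\ge1+3\gamma$, so the point is negative with margin at least $3\gamma/(2+3\gamma)\ge\gamma$. Angle $0$ occurs once per block in world $1$ and never in world $0$. Hence, for all phases, $q_A=1-JwNR\ge7/8$ and $\tau_A=t+\sigma\Delta$, where
\[
t=\frac{1-JwN(1+R)}{q_A}\ge\frac78,\qquad\Delta=\frac{Jw}{q_A}\le1-t .
\]
We give Group $B$ the version $B_\sigma(t,\Delta,0)$. Then $\tau_A=\tau_B$, and the Group $B$ data is independent of the phases and has the same law in both worlds.

\emph{The distance between the worlds.} Reveal the Group $A$ sample, except for the index $j$ of each negative example within its block. The law of the revealed information does not depend on the world or the phases. Given this information, the blocks are independent.

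Consider a block with $n$ negative examples. With respect to the uniform law, their indices $j_1,\dots,j_n$ have density
\[
\E_\psi\prod_{l=1}^n\big(1-\theta\cos(\psi+2\pi j_l/N)\big)=\sum_{S\subseteq\{1,\dots,n\}}(-\theta)^{|S|}G_{\sigma,S},
\]
where $G_{\sigma,S}=\E_\psi\prod_{l\in S}\cos(\psi+2\pi j_l/N)$. The product in $G_{\sigma,S}$ is a trigonometric polynomial in $\psi$ of degree $|S|$. In both worlds $\E e^{ik\psi}=0$ for $0<|k|<N$, so $G_{0,S}=G_{1,S}$ whenever $|S|<N$.

Each $G_{\sigma,S}$ is bounded by $1$, depends only on the indices in $S$, and has mean zero in each of them. So for fixed $\sigma$ these functions are orthogonal. Bounding the $L^1$ norm of the terms with $|S|\ge N$ by their $L^2$ norm in each world, the total variation distance for this block is at most
\[
\Big(\sum_{k\ge N}\binom nk\theta^{2k}\Big)^{1/2}.
\]
Now $n$ is binomial with mean $m_AwNR$, so $\E\binom nk\le(m_AwNR)^k/k!$. The choice of $w$ gives $m_AwNR\,\theta^2\le1/4$. By Jensen's inequality and a sum over the blocks, the two worlds are within total variation distance
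\[
J\Big(\sum_{k\ge N}\frac{4^{-k}}{k!}\Big)^{1/2}\le J2^{-N}\le\frac1N<\frac12 .
\]
Therefore $\mathcal R\ge\Delta/12\ge Jw/12$, and $Jw\ge\min\{1,\Phi\}/(100N^6)$.
\end{proof}

Lemmas \ref{lem:cube}, \ref{lem:two} and \ref{lem:rot} together prove the lower bound in Theorem \ref{thm:lower}.

\section{Multi-Group Results}\label{sec:multi}
We return to the infinite sample limit and allow any finite number of groups. Group $g$ has population share $r_g>0$ and its own bias parameters $(a_g,b_g,c_g)$. We assume that each $h_g^*$ is unique and that all of them have the same true positive rate $\tau$. EO-ERM now minimizes $\sum_gr_g\widetilde{\err}_g(h_g)$ subject to equal true positive rates.

For the next theorem, all $[0,1]$-valued classifiers are allowed. Thus $h_g^*$ accepts when $f_g>1/2$, and uniqueness means $P_g(f_g=1/2)=0$. Assume $\tau>0$, and define
\[
\ell_g=\operatorname*{ess\,sup}_{f_g>1/2}\frac{1-f_g}{f_g}\ \le1,\qquad
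u_g=\operatorname*{ess\,inf}_{0<f_g<1/2}\frac{1-f_g}{f_g}\ \ge1 .
\]
The second set is null exactly when $\tau=1$, and then $u_g=\infty$.

\begin{thm}\label{thm:exact}
The classifier $h^*$ is a solution of EO-ERM if and only if
\begin{equation}\label{eq:exact}
\sum_gr_gq_gb_g\ell_g\ \le\ \sum_gr_gq_g(a_g-c_g)\ \le\ \sum_gr_gq_gb_gu_g .
\end{equation}
If both inequalities are strict, it is the only solution.
\end{thm}
\begin{proof}
Call the three sums $M_-$, $M$ and $M_+$. By Lemma \ref{lem:slice}, $h^*$ is feasible. Let $h$ be feasible, with common true positive rate $\tau+\Delta$. By \eqref{eq:biased}, its objective value exceeds that of $h^*$ by
\[
\Gamma=\sum_gr_gb_g\big(F_g(h_g)-F_g(h_g^*)\big)-M\Delta .
\]
For any finite $\lambda\in[\ell_g,u_g]$ we have $(h_g-h_g^*)(1-f_g-\lambda f_g)\ge0$ almost surely. Taking expectations gives $F_g(h_g)-F_g(h_g^*)\ge\lambda q_g\Delta$.

If $\Delta>0$, then $\tau<1$, and $\lambda=u_g$ gives $\Gamma\ge(M_+-M)\Delta$. If $\Delta<0$, then $\lambda=\ell_g$ gives $\Gamma\ge(M-M_-)|\Delta|$. If $\Delta=0$, then $\Gamma=\sum_gr_gb_g\EE_g(h_g)$, which is positive unless $h=h^*$. This proves sufficiency and uniqueness.

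Now suppose $M>M_+$, and let $\epsilon>0$. In each group, the set where $0<f_g<1/2$ and $(1-f_g)/f_g\le u_g+\epsilon$ has positive probability. Modify $h_g^*$ to accept this set with a small probability, chosen so that every true positive rate rises by the same $\Delta>0$. Then
\[
\Gamma\le\Big(M_+-M+\epsilon\sum_gr_gq_gb_g\Big)\Delta,
\]
which is negative for small $\epsilon$. If $M<M_-$, we instead reject with small probability the set where $f_g>1/2$ and $(1-f_g)/f_g\ge\ell_g-\epsilon$. This gives $\Gamma\le(M-M_-+\epsilon\sum_gr_gq_gb_g)|\Delta|$, again negative for small $\epsilon$.
\end{proof}

Consider two groups, with Group $A$ unbiased. With equal base rates and margin $1-2\eta$, we have $\ell_g\le\eta/(1-\eta)$ and $u_g\ge(1-\eta)/\eta$. Then \eqref{eq:BS} implies that \eqref{eq:exact} holds strictly. So Theorem \ref{thm:exact} contains the main theorem of \cite{BS} and its Massart extension in \cite{SD}, where we count Equal Opportunity of $h^*$ among the hypotheses.

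Suppose instead that in both groups $f_g$ has mass arbitrarily close to $1/2$ on each side, as in a logistic model with Gaussian features. Then $\ell_g=u_g=1$, and \eqref{eq:exact} reduces to $\bp(1-2\nu)=\bn$. In that case Lemma \ref{lem:slice} shows that plain ERM already recovers $h^*$. For every other bias EO-ERM fails, whatever positive weights the two groups are given.

Anchoring, as defined so far, requires knowing which group is unbiased. This can often be avoided. Call the bias of Group $g$ \emph{pessimistic} if $a_g-c_g\le b_g$. This includes no bias, under-representation of positives, labeling bias, and the last two combined.

\begin{thm}\label{thm:unknown}
Let $\HH$ be any class. Suppose $\tilde h_g$ minimizes $\widetilde{\err}_g$ over $\HH$, and let $t_g$ be its true positive rate on the biased data. Minimizing the biased error of each group at true positive rate $t$ recovers $h^*$ in each of the following cases:
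\begin{enumerate}
\item more than half of the groups are unbiased, and $t$ is the median of the $t_g$;
\item some group is unbiased, all biases are pessimistic, and $t=\max_gt_g$.
\end{enumerate}
If one knows only that one of two groups is unbiased, then no rule always recovers $h^*$ from the biased distribution.
\end{thm}
\begin{proof}
By the proof of Theorem \ref{thm:main}(i), it suffices to show $t=\tau$. Every unbiased group has $t_g=\tau$, which settles the first case. For the second, Lemma \ref{lem:slice} and the optimality of $\tilde h_g$ give
\[
b_g\EE_g(\tilde h_g)+(b_g+c_g-a_g)\,q_g\,(t_g-\tau)\le0 .
\]
If $b_g+c_g>a_g$, this forces $t_g\le\tau$. If $b_g+c_g=a_g$, it forces $\tilde h_g=h_g^*$. So $\max_gt_g=\tau$.

For the last claim, let $\mathcal X$ be a single point. In one world, $f_g=1/3$ in both groups, the shares are $(1/3,2/3)$, and the only bias is $\bn=1/4$ in the second group. In the other, $f_g=2/3$, the shares are $(2/3,1/3)$, and the only bias is $\bp=1/4$ in the first group. In both worlds the recorded masses are $(1/9,2/9)$ in the first group and $(2/9,1/9)$ in the second. Yet $h^*$ rejects everyone in one world and accepts everyone in the other.
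\end{proof}

\section{Conclusion}
The restrictions in earlier recovery theorems come from letting biased data help choose the common true positive rate. Once an unbiased group sets that rate, Equal Opportunity corrects any amount of under-representation and labeling bias, provided the best classifier is itself fair. Under Massart noise it does so with nearly the fewest samples possible.

Our results have limits. The bias may depend on the group and the label, but not on the features. We have not addressed computation. The upper and lower bounds differ by logarithmic factors, and the lower bound concerns the family $\mathcal I$, so narrower models such as uniform noise may admit faster rates.

\end{document}
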